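# A Sharp Threshold for Shock Amplification Among Multiple Energy Bodies in Energy Internet

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks how strongly a small shock can be amplified when energy bodies exchange several energy carriers over separate networks at quadratic delivery cost. With one carrier, one extra unit of load changes no optimal line flow by more than one unit. We consider $n$ energy bodies and $d\ge2$ carriers, with smooth, strongly convex costs whose common curvature bounds have ratio $\kappa$. The worst-case gain from marginal costs to nodal prices equals the worst-case gain from loads to total redispatch, and it has a sharp threshold at $\kappa=(\sqrt d+1)/(\sqrt d-1)$. For three carriers this is $2+\sqrt3$. Below the threshold, the gain tends to an explicit constant. At the threshold, it is $(2+o(1))\ln n/\ln\ln n$. Above it, the gain has exact order $n^{1/p}$ for an explicit $p>2$, and one unit of load can move that much energy on a single line. Moreover, above the threshold, polynomial price amplification occurs even when all carriers share one uncongested radial network and their delivery coefficients differ by an arbitrarily small fixed percentage. It disappears when these coefficients are equal.**

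***Index Terms*—Energy body (EB), energy internet (EI), maximum principle, network flow, sensitivity analysis.**

## I. Introduction

The energy body (EB) is a model of a prosumer that produces and consumes power, heat, and gas together [1]. Li *et al.* [2] connected EBs by three distribution graphs, one for each carrier, with a quadratic delivery cost on every line. They proposed a distributed double-Newton descent algorithm for the resulting energy management problem. Their model has a particular structure: the lines never mix carriers, while the local Hessians do. This raises a question about the optimum itself. Can a shock grow as it passes repeatedly from one network to another, even though every EB is well conditioned?

For one carrier the answer is no. This is the no-gain property of resistive circuits [3], and its counterpart for convex network flows is the ripple theorem of Granot and Veinott [4]. The latter theory extends to certain multicommodity problems that reduce to a single commodity [5]. Rebeschini and Tatikonda [6] proved decay of sensitivity for single-commodity flows on expanders. Shin *et al.* [7] proved exponential decay with distance for general graph-structured programs under regularity conditions. However, their rate depends on the conditioning of the whole problem, including the lines. The number of distant EBs may also grow faster than their individual influence decays.

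The closest analytical tools come from matrix analysis and diffusion systems. Strict diagonal dominance gives max-norm bounds independent of dimension [8]. Aminzare and Sontag [9] showed that local contractivity in a weighted $\ell^q$ norm survives componentwise diffusion. Cialdea and Maz'ya [10] related $L^q$ dissipativity of systems to eigenvalue ratios. We borrow the method of testing with powers from this literature. It gives sufficient conditions, but it does not determine how much amplification actually occurs. To our knowledge, that has not been determined for the present class of problems.

The contributions of this article, under the curvature assumption of Section II, are the following.

1) The threshold for bounded amplification is found for every number of carriers. We obtain the exact limiting gain below it and the exact asymptotics at it.

2) Above the threshold, upper and lower bounds are proved that match up to a constant factor, for prices, total redispatch, and individual line flows. The upper bounds hold for all topologies, delivery coefficients, and line limits, and for shocks of any size.

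3) On a common uncongested network, equal delivery coefficients keep the price gain bounded. Above the threshold, every positive mismatch permits polynomial growth, already on trees of bounded degree.

## II. System Model and Problem Formulation

Throughout, $|\cdot|$ is the Euclidean norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ run over all entries, including all carriers. We fix $d\ge2$ and $\kappa>1$, and write $k=d-1$.

### A. EB Model

EB $i$ has a controllable net output $x_i\in\mathbb R^d$, a must-run load $l_i\in\mathbb R^d$, and a cost $W_i(x_i)+b_i^Tx_i$. Here $W_i(x_i)$ is the least cost, net of utility, at which its participants can deliver $x_i$. The vector $b_i$ is a shift of marginal costs.

*Assumption 1:* Each $W_i:\mathbb R^d\to\mathbb R$ is $(1/\kappa)$-strongly convex and has a 1-Lipschitz gradient.

Any common curvature bounds with ratio $\kappa$ take this form after a change of monetary unit. Individual participants may be at their limits, but the assumption excludes an EB that has exhausted all flexibility in some carrier.

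### B. Energy Distribution Model

Carrier $c$ has its own connected graph on the EBs, with incidence matrix $O^c$ ($+1$ where a line leaves a node). Line $e$ has flow $\chi_e$, delivery coefficient $a_e>0$, and limit $\chi_e^{\max}\in(0,\infty]$. With the participants of each EB aggregated, problem (33)–(36) of [2] becomes

$$\min\ \sum_i\big(W_i(x_i)+b_i^Tx_i\big)+\sum_ea_e\chi_e^2\quad\text{s.t.}\quad O^c\chi^c=x^c-l^c,\quad|\chi_e|\le\chi_e^{\max}.\tag{1}$$

This problem is feasible and has a unique solution. The multipliers of the balance constraints are the nodal prices $\lambda_i=\nabla W_i(x_i)+b_i$.

### C. Amplification Gains

Let $\Delta$ denote the difference between two instances of (1) on the same system. Define the *price gain*, the *redispatch gain*, and the *flow gain* by

$$\mathcal P_n=\sup_{\Delta l=0}\frac{\|\Delta\lambda\|_\infty}{\|\Delta b\|_\infty},\qquad\mathcal R_n=\sup_{\Delta b=0}\frac{\|\Delta x\|_1}{\|\Delta l\|_1},\qquad\mathcal F_n=\sup_{\Delta b=0}\frac{\|\Delta\chi\|_\infty}{\|\Delta l\|_1}.$$

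The suprema range over all systems with at most $n$ EBs that satisfy Assumption 1, all base data, and all nonzero shocks. With a single carrier, all three gains would be at most 1.

## III. Analysis of Shock Amplification

### A. Preliminary Knowledge

Let $\mathcal D$ be the set of symmetric $d\times d$ matrices with spectrum in $[1,\kappa]$. Given $D_i\in\mathcal D$ and *conductances* $g_e\ge0$, let $D$ act as $D_i$ on EB $i$. Let $L$ act as the Laplacian $O^c\operatorname{diag}(g_e)(O^c)^T$ on carrier $c$.

*Lemma 1:* Suppose that Assumption 1 holds, and put $y=\Delta\lambda$ and $\beta=\Delta b$. There are $D_i\in\mathcal D$ and $g_e\ge0$ such that

$$(D+L)y=D\beta+\Delta l,\qquad\Delta x=D(y-\beta).\tag{2}$$

On a line without a limit, $g_e=1/(2a_e)$. Moreover,

$$\mathcal P_n=\mathcal R_n=\sup_{D,L}\|(D+L)^{-1}D\|_{\infty\to\infty},\qquad\mathcal F_n\le\frac{\mathcal P_n+1}{2}.\tag{3}$$

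The proof is given in Appendix A.

Next, define

$$\gamma=\frac{\sqrt k\,(\kappa-1)}{2\sqrt\kappa},\qquad\kappa_d=\frac{\sqrt d+1}{\sqrt d-1},\qquad\tau(t)=\frac{\gamma t-1}{\gamma+kt}.$$

The number $\gamma$ increases with $\kappa$ and equals 1 at $\kappa=\kappa_d$. For $\kappa>\kappa_d$, put

$$p=1+\min_{1/\gamma<t<1}\frac{\ln\tau(t)}{\ln t}.\tag{4}$$

On this interval $0<\tau(t)<t$, and the quotient tends to infinity at both ends. Hence the minimum is attained and $p>2$.

### B. Main Results

*Theorem 1:* Suppose that Assumption 1 holds. Fix $d$ and $\kappa$, and let $n\to\infty$.

(a) If $\kappa<\kappa_d$, then $\mathcal P_n=\mathcal R_n$ is at most $\dfrac{1+\gamma}{1-\gamma}$ and converges to this value.

(b) If $\kappa=\kappa_d$, then $\mathcal P_n=\mathcal R_n=(2+o(1))\dfrac{\ln n}{\ln\ln n}$.

(c) If $\kappa>\kappa_d$, then $\mathcal P_n=\mathcal R_n=\Theta(n^{1/p})$ and $\mathcal F_n=\Theta(n^{1/p})$.

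All lower bounds hold already for quadratic costs and no line limits, with a path as the graph of each carrier.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

The extremal systems use very different networks for different carriers. The next result shows that making the networks similar does not move the threshold.

*Theorem 2:* Consider systems satisfying Assumption 1 in which all carriers use the same graph, without line limits. Suppose that the delivery coefficients satisfy $a_e^c\le(1+\varepsilon)a_e^{c'}$ for every edge $e$ and all carriers $c,c'$.

(a) If $\varepsilon=0$, the price gain of every such system is at most $\sqrt{\kappa d}$.

(b) If $\varepsilon>0$ and $\kappa>\kappa_d$, there are $\nu>0$ and such systems on trees, with arbitrarily large numbers $n$ of EBs, whose price gain is at least $n^\nu$. Their costs are quadratic and their degrees are bounded. Their Hessians and delivery coefficients come from a finite list independent of $n$.

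The proof is given in Appendix D.

*Remark 1:* The extremal EBs have costs of the form $\frac1{2\kappa}|x|^2+\frac{\kappa-1}{2\kappa}(w^Tx)^2$, where $w$ is a unit vector with positive entries, or of the form $\frac12|x|^2$. For $d=2$, these are combined heat and power (CHP) costs of the form (20) in [2], and $\kappa_2=3+2\sqrt2$. For $d=3$, the common fuel term $w^Tx$ couples all three carriers, which goes beyond the device list of [2]. Since the examples are linear, the shocks can be scaled down so that slack operating limits stay slack.

*Remark 2:* EBs of unequal size are also covered. Suppose that $\mu_iW_i$ satisfies Assumption 1 for some $\mu_i\ge1$. This multiplies the $i$th summand of (6) below by $\mu_i$, so the upper bounds of Theorem 1 hold with $n$ replaced by $\sum_i\mu_i$. In particular, the bound in (a) depends only on the condition number of each EB separately.

*Remark 3:* The results concern the optimum of (1), whichever algorithm computes it. They also bear on local stopping rules, because a residual in $\lambda_i=\nabla W_i(x_i)+b_i$ is a cost shock. If all other optimality conditions hold, residual entries of size at most $\delta$ leave a worst-case price error of $\delta\mathcal P_n$.

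## IV. Numerical Illustration

### A. Gains for Three Carriers

Table I evaluates the formulas of Theorem 1, with rounded values. By (4), the exponent tends to $1/2$ as $\kappa\to\infty$.

**TABLE I. Worst-Case Price Gain for $d=3$**

| $\kappa$ | 2 | 3 | $2+\sqrt3$ | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|---|
| Limit or growth | 3 | 9.90 | $2\ln n/\ln\ln n$ | $n^{0.04}$ | $n^{0.16}$ | $n^{0.25}$ | $n^{0.39}$ |

### B. Amplification Mechanism

Consider a CHP unit with Hessian $\begin{pmatrix}5&2\\2&1\end{pmatrix}$. If its power and heat prices rise by $(3,2)$, its outputs change by $(-1,4)$. Thus it cuts the carrier whose price rose more.

Now connect it by cheap heat lines to six units in which the roles of power and heat are exchanged. If their power and heat prices rise by $(4/3,2)$, each cuts its heat output by $2/3$. Together they absorb the four extra units of heat. Repeating this pattern multiplies the price change by $3/2$ for each sixfold increase in the number of units. Appendix C optimizes this tradeoff, and Appendix B shows that no network gives a better exponent.

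## V. Conclusion

For EBs with smooth, strongly convex costs, this article determined the worst-case growth of the price and redispatch gains in every regime, and that of the flow gain above the threshold. Unbounded amplification needs both strong local coupling and a difference between the carrier networks, but an arbitrarily small difference suffices. The order of $\mathcal F_n$ at $\kappa=\kappa_d$ and the best exponent $\nu$ in Theorem 2 remain open.

## Appendix A: Proof of Lemma 1

The conjugate $W_i^*$ is 1-strongly convex with a $\kappa$-Lipschitz gradient, and $x_i=\nabla W_i^*(\lambda_i-b_i)$. Put $v=y_i-\beta_i$. Cocoercivity of the gradient of $W_i^*-\frac12|\cdot|^2$ gives $(\Delta x_i-v)^T(\kappa v-\Delta x_i)\ge0$, that is,

$$\Big|\Delta x_i-\tfrac{\kappa+1}2v\Big|\le\tfrac{\kappa-1}2|v|.$$

The vector on the left therefore equals $sUv$, where $0\le s\le(\kappa-1)/2$ and $U$ is a reflection or the identity. Take $D_i=\frac{\kappa+1}2I+sU\in\mathcal D$.

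For a line $e=(i,i')$ of carrier $c$, the optimal flow is $(\lambda_{i'}^c-\lambda_i^c)/(2a_e)$, clipped to its limits. Hence $\Delta\chi_e=g_e(y_{i'}^c-y_i^c)$ with $0\le g_e\le1/(2a_e)$, and we take $g_e=1/(2a_e)$ if there is no limit. The balance constraints now give (2).

Conversely, any $D_i\in\mathcal D$ and $g_e>0$ arise from $W_i=\frac12x_i^TD_i^{-1}x_i$ and $a_e=1/(2g_e)$, without line limits. Zero conductances follow by continuity. So $\mathcal P_n$ is the supremum in (3), and $\mathcal R_n$ is the supremum of $\|D(D+L)^{-1}\|_{1\to1}$. These agree by transposition.

Finally, let $\Delta\chi_e\ne0$. Split the EBs according to whether $y_i^c$ lies below a number strictly between its values at the two ends of $e$. Every flow change across this cut goes from the lower side to the upper side. The entries of $\Delta x^c-\Delta l^c$ sum to zero, so $|\Delta\chi_e|\le\frac12\|\Delta x^c-\Delta l^c\|_1$. This proves the bound on $\mathcal F_n$. ∎

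## Appendix B: Upper Bounds in Theorem 1

Let $(D+L)y=D\beta$ with $\|\beta\|_\infty\le1$, and put $R=\|y\|_\infty$. The letter $K$ denotes constants depending only on $d$ and $\kappa$.

Define $\theta\in(0,\pi/2)$ by $\cos\theta=(\kappa-1)/(\kappa+1)$, so that $\gamma=\sqrt k\cot\theta$. Since $\|D_i-\frac{\kappa+1}2I\|\le\frac{\kappa-1}2$, we have

$$f^TD_iv\ge\tfrac{\kappa+1}2\big(f^Tv-\cos\theta\,|f||v|\big)\qquad(f,v\in\mathbb R^d).\tag{5}$$

If $\phi:\mathbb R\to\mathbb R$ is nondecreasing and is applied entrywise, every line contributes a nonnegative term to $\phi(y)^TLy$. Therefore

$$\sum_i\phi(y_i)^TD_i(y_i-\beta_i)\le0.\tag{6}$$

### 1) Below the threshold

We may assume that $y_i^c=R>1$ for some $(i,c)$. Then $(Ly)_i^c\ge0$, so $v=y_i-\beta_i$ satisfies $(D_iv)_c\le0$. By (5), $v_c\le\cos\theta\,|v|$. Hence

$$R-1\le v_c\le\cot\theta\Big(\sum_{c'\ne c}v_{c'}^2\Big)^{1/2}\le\gamma(R+1),$$

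which gives $R\le(1+\gamma)/(1-\gamma)$.

### 2) At the threshold

Here $\cos\theta=1/\sqrt d$. Fix $\delta\in(0,1/2)$. We may assume that $R$ is large in terms of $\delta$ and $d$. Put

$$\eta=\frac{(1-\delta)\ln R}{2+\delta}\ge1.$$

Use $\phi(r)=e^{\eta r}$ for $r\ge0$ and $\phi(r)=-e^{-\eta r}$ for $r<0$. We claim that an EB with $r=\|y_i\|_\infty\ge\delta R$ contributes at least $(\delta/8)e^{\eta r}$ to (6).

Apply (5) with $f=e^{-\eta r}\phi(y_i)$ and $v=y_i-\beta_i$. Its right side is unchanged by simultaneous permutations and sign changes of coordinates. So we may assume that $y_i$ has entries $r=u_1\ge\dots\ge u_d\ge0$, with $f_c=e^{-\eta(r-u_c)}$ and $|v_c-u_c|\le1$. Put

$$S=\sum_{c\ge2}f_c,\qquad Q=f^Tv-|f||v|/\sqrt d.$$

It suffices to prove $Q\ge\delta/8$.

*Case 1: $r-u_2\ge2+\delta$.* Then $S\le kR^{\delta-1}$, and $|v_c|\le v_1-\delta$ for $c\ge2$. Thus $|v|^2\le dv_1^2-k\delta v_1$, and so $|v|/\sqrt d\le v_1-\delta/4$. Also, $f^Tv\ge v_1-S$ and $|f|\le1+S^2/2$. For large $R$ this gives

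$$Q\ge\delta/4-S-S^2(R+1)/2\ge\delta/8.$$

*Case 2: $r-u_2<2+\delta$.* Then $S\ge R^{\delta-1}$. Since $se^{-\eta s}\le1$ for $s\ge0$, we have $f^Tv\ge r(1+S)-2d$. Also, $|f|\le1+S/2$ and $|v|/\sqrt d\le r+1$. For large $R$ this gives

$$Q\ge rS/2-3d\ge\delta R^\delta/2-3d\ge\delta/8.$$

This proves the claim. Some EB has $r=R$, and every EB with $r<\delta R$ contributes at least $-\kappa d(R+1)e^{\delta\eta R}$. By (6),

$$(\delta/8)e^{\eta R}\le n\kappa d(R+1)e^{\delta\eta R}.$$

Consequently $\ln n\ge\frac{(1-\delta)^2}{2+\delta}R\ln R-O(\ln R)$. As $\delta$ is arbitrary, $R\le(2+o(1))\ln n/\ln\ln n$.

### 3) Above the threshold

For $q\ge2$ and $T\in(0,\infty]$, define

$$\phi_{q,T}(r)=r\min(|r|,T)^{q-2},\qquad A(t)=\arctan(\sqrt k\,t),$$

$$\vartheta(q)=\max_{0\le t\le1}\big[A(t)-A(t^{q-1})\big].$$

The subtraction formula for the tangent gives

$$A(\tau(t))=A(t)-\theta\qquad(t\ge1/\gamma).\tag{7}$$

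By (4), $t^{p-1}\ge\tau(t)$ on $(1/\gamma,1)$. Also, $A(t)\le\theta$ for $t\le1/\gamma$. Hence $\vartheta(p)\le\theta$. For $2\le q<p$, the bracket defining $\vartheta(q)$ is strictly below $\theta$ at every $t\in[0,1]$, so $\vartheta(q)<\theta$.

*Lemma 2:* For every nonzero $u\in\mathbb R^d$, the angle between $u$ and $\phi_{q,T}(u)$ is at most $\vartheta(q)$.

*Proof:* We may assume $q>2$ and $u\ge0$.

First let $T=\infty$. The cosine of the angle is

$$\frac{\sum u_c^q}{\big(\sum u_c^2\big)^{1/2}\big(\sum u_c^{2q-2}\big)^{1/2}}.$$

It is scale invariant and attains its minimum. At a minimizer, differentiation in a positive coordinate $u_j$ gives

$$\frac{q\,u_j^{q-2}}{\sum u_c^q}-\frac1{\sum u_c^2}-\frac{(q-1)u_j^{2q-4}}{\sum u_c^{2q-2}}=0.$$

This is a quadratic equation in $u_j^{q-2}$, so there are at most two positive values. If there is only one, the angle is zero. Otherwise, scale them to $1$ and $t<1$, with multiplicities $m_1$ and $m_2$. With $z=(m_2/m_1)t^q$ and $\mu=t^{q-2}$, the squared cosine is

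$$\frac{(1+z)^2}{1+z^2+z(\mu+1/\mu)}.$$

Since $m_2/m_1\le k$, there is $s\le t$ with $ks^q=z$. The vector $(1,s,\dots,s)$ has the same $z$ and no larger $\mu$, so its angle is no smaller. That angle is $A(s)-A(s^{q-1})\le\vartheta(q)$.

For finite $T$, we use induction on the number of nonzero entries. One nonzero entry gives angle zero. Otherwise order the entries so that $u_1\ge u_2\ge\cdots$, with $u_2>0$. There are three cases.

- If $T\ge u_1$, then $\phi_{q,T}(u)=\phi_{q,\infty}(u)$.
- If $T\le u_2$, replace $(u_1,u_2)$ by $(\sqrt{u_1^2+u_2^2},0)$. This preserves $|u|$, $|\phi_{q,T}(u)|$, and $u^T\phi_{q,T}(u)$, so the induction hypothesis applies.
- If $u_2<T<u_1$, then $\phi_{q,T}(u)$ is a convex combination of $\phi_{q,u_1}(u)$ and $\phi_{q,u_2}(u)$. By the previous cases, both are within angle $\vartheta(q)$ of $u$. Such vectors form a convex cone, because $\vartheta(q)<\pi/2$. ∎

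We now use (6) twice. First take $\phi=\phi_{q,\infty}$ with $q=\max(2,p-1)<p$. By (5) and Lemma 2, the $i$th summand is at least

$$|\phi(y_i)|\Big[\big(\cos\vartheta(q)-\cos\theta\big)|y_i|-\kappa\sqrt d\Big]\ge K^{-1}|y_i|^q-K.$$

Here we used that $|\phi(y_i)|$ is within a constant factor of $|y_i|^{q-1}$. Hence $\sum_i|y_i|^q\le Kn$, and therefore $\sum_i|y_i|^{p-1}\le Kn$.

Next take $\phi=\phi_{p,T}$ with $T$ finite. Since $|\phi(y_i)|\le|y_i|^{p-1}$, (6) gives

$$\sum_i\phi(y_i)^TD_iy_i\le\kappa\sqrt d\sum_i|y_i|^{p-1}\le Kn.$$

Every term on the left is nonnegative, by (5) and Lemma 2. Moreover, $\phi(y_i)=T^{p-2}(y_i-\xi_i)$ with $|\xi_i|\le\sqrt d\,T$. If $|y_i|\ge2\kappa\sqrt d\,T$, it follows that

$$\phi(y_i)^TD_iy_i\ge T^{p-2}\big(|y_i|^2-\kappa\sqrt d\,T|y_i|\big)\ge T^p.$$

We conclude that

$$\#\{i:|y_i|\ge s\}\le Kns^{-p}\qquad(s>0).$$

Taking $s=R$ gives $R\le Kn^{1/p}$. The upper bound on $\mathcal F_n$ follows from (3). ∎

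## Appendix C: Lower Bounds in Theorem 1

*Lemma 3:* For every $t>1/\gamma$, there are a unit vector $w$ with positive entries and a number $0<\omega\le\kappa\sqrt{1+kt^2}$ such that $D(t)=\kappa I-(\kappa-1)ww^T\in\mathcal D$ satisfies

$$D(t)\,(1,t,\dots,t)^T=\omega\,(-k\tau(t),1,\dots,1)^T.\tag{8}$$

*Proof:* Work in the plane spanned by $e_1$ and $e'=(0,1,\dots,1)^T/\sqrt k$, and measure angles from $e_1$ toward $e'$. The vector $v=(1,t,\dots,t)^T$ has angle $A(t)\in(\theta,\pi/2)$. Choose $w$ at angle $A(t)-\theta/2$.

The matrix $D(t)$ fixes $w$ and multiplies its orthogonal complement by $\kappa$. Since $\tan(\theta/2)=\kappa^{-1/2}$, the angle from $w$ to $D(t)v$ is $\arctan\sqrt\kappa=\pi/2-\theta/2$. By (7), $D(t)v$ has angle $\pi/2+A(\tau(t))$, which is (8). Finally, $\omega\le|D(t)v|\le\kappa|v|$. ∎

Let $D^{(c)}(t)$ be this matrix with coordinates $1$ and $c$ exchanged. Its off-diagonal entries are negative. The following cascade is similar in spirit to the staircase constructions for critical integrability in elliptic equations [11].

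*Lemma 4:* Let $t>1/\gamma$, $\tau=\tau(t)$, $J\ge1$, $\sigma\in\{0,1\}$, and $r_0\in[0,1)$, with $r_0+\sigma>0$. Define

$$s_j=(r_{j-1}+\sigma)/t,\qquad r_j=s_j+\sigma\qquad(j\ge1),$$

$$N_J=1,\qquad N_j=\Big\lceil\frac{N_{j+1}s_{j+1}}{\tau s_j}\Big\rceil\quad(1\le j<J),\qquad N_0=\Big\lceil\frac{k\omega s_1N_1}{1-r_0}\Big\rceil.$$

If $n\ge N_0+d\sum_{j=1}^JN_j$, then $\mathcal P_n\ge r_J$. If also $\sigma=0$, then $\mathcal F_n\ge r_J/d$.

*Proof:* Call a pair (EB, carrier) a *terminal*. We use the following EBs.

- There are $N_0$ *base* EBs with $D_i=I$ and $\beta_i=\mathbf 1$. All their terminals have level 0.
- For each $1\le j\le J$ and each $c$, there are $N_j$ EBs with $D_i=D^{(c)}(t)$. Their terminal $c$ has level $j$ and shock $\sigma$. Their other terminals have level $j-1$ and shock $-\sigma$.

A *zone* is the set of terminals with a given carrier and level. For each carrier, arrange all EBs on a path in order of level, with the base EBs first. Give conductance $g$ to lines inside a zone and a small positive conductance to lines between zones. Let the latter tend to zero, and then let $g\to\infty$.

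Let $E$ be the zero-one matrix that assigns terminals to zones. After the first limit, $E^TL=0$, so $E^TD(y-\beta)=0$. The vector $y$ stays bounded because $D+L\succeq I$, and $Ly/g\to0$. Hence $y\to Ez$, where

$$E^TDEz=E^TD\beta.$$

The matrix $E^TDE$ is symmetric positive definite with nonpositive off-diagonal entries. Every such matrix has an entrywise nonnegative inverse [12].

Let $\hat z$ equal $r_j$ on the zones of level $j$. At an EB of the second kind, $E\hat z-\beta$ equals $s_j$ in coordinate $c$ and $ts_j$ elsewhere. By (8), the entry of $E^TD(E\hat z-\beta)$ at a zone of level $j$ is

$$k\omega N_1s_1-N_0(1-r_0)\quad(j=0),\qquad k\omega(N_{j+1}s_{j+1}-\tau N_js_j)\quad(1\le j\le J),$$

where $N_{J+1}=0$. All these numbers are nonpositive. Thus $z\ge\hat z$, and $\mathcal P_n\ge r_J$.

If $\sigma=0$, then $\beta$ is the indicator of the base terminals. Let $e_*$ be the unit vector of a terminal of level $J$. Before passing to the limits, apply the load shock $\Delta l=e_*$ in place of the cost shock. The total output of the base EBs changes by

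$$\beta^TD(D+L)^{-1}e_*=e_*^Ty.$$

Some carrier accounts for at least $1/d$ of this amount. All of that carrier's share crosses the single line joining the base EBs to the rest of its path. Passing to the limits gives $\mathcal F_n\ge r_J/d$. ∎

It remains to choose the parameters.

*1) Below the threshold.* Take $\sigma=1$, $r_0=0$, and $t>1/\gamma>1$. Then

$$r_J=(1+t^{-1})\sum_{j=0}^{J-1}t^{-j},\tag{9}$$

which tends to $(t+1)/(t-1)$ as $J\to\infty$. Letting $t\downarrow1/\gamma$ proves (a).

*2) At the threshold.* Take $\sigma=1$, $r_0=0$, and $t=1+1/(J\ln J)$ with $J\ge3$. By (9), $r_J=(2-o(1))J$. The $s_j$ increase and lie in $[1/2,2J]$ for $j\le J$. Also, $1<1/\tau\le KJ\ln J$ and $\omega\le K$.

For $j\ge1$, each ceiling at most doubles its argument, so $N_j\le4J(2/\tau)^J$. The number of EBs is therefore at most

$$KJ^2(2/\tau)^J=\exp\big((1+o(1))J\ln J\big).$$

For every fixed $\delta\in(0,1)$ and all large $n$, the choice $J=\lfloor(1-\delta)\ln n/\ln\ln n\rfloor$ is admissible. This proves (b).

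*3) Above the threshold.* Take $\sigma=0$ and $r_0=1/2$, and let $t$ attain the minimum in (4). Then $\tau=t^{p-1}$ and $s_j=r_j=t^{-j}/2$. For $1\le j<J$,

$$N_j=\lceil t^{-p}N_{j+1}\rceil\le\frac{t^{-p(J-j)}}{1-t^p}.$$

The number of EBs is at most $Kt^{-pJ}$. The largest $J$ with $Kt^{-pJ}\le n$ gives $r_J\ge\frac t2(n/K)^{1/p}$. This proves both lower bounds in (c). ∎

## Appendix D: Proof of Theorem 2

*Part (a).* Let $\|\beta\|_\infty\le1$, and choose $i$ maximizing $|y_i|$. All carriers have the same conductances, so

$$y_i^T(Ly)_i=\sum_{i'\sim i}g_{ii'}\big(|y_i|^2-y_i^Ty_{i'}\big)\ge0.$$

By (2), $y_i^TD_iy_i\le y_i^TD_i\beta_i$. The Cauchy–Schwarz inequality then gives $|y_i|^2\le y_i^TD_iy_i\le\beta_i^TD_i\beta_i\le\kappa d$.

*Part (b).* We consider rooted trees of quadratic EBs, each tree equipped with a shock $\|\beta\|_\infty\le1$. The *response* of such a tree is the value of $y$ at its root.

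*Step 1: Joining trees.* Fix $D_0\in\mathcal D$ and positive diagonal matrices $G_1,\dots,G_s$. Given trees with responses $u_1,\dots,u_s$, take $m$ copies of each. Attach their roots to a new unshocked root with matrix $D_0$. For copies of the $j$th tree, use the conductances on the diagonal of $G_j/m$. We claim that the new response is

$$u=\Big(D_0+\sum_jG_j\Big)^{-1}\sum_jG_ju_j+O\Big(\frac{\max_j|u_j|}m\Big),\tag{10}$$

with a constant independent of the given trees.

Let $Z_j$ be the root block of $(D+L)^{-1}$ for the $j$th tree, so $0\prec Z_j\preceq I$. If a copy exports $f_j$, its root price change is $u_j+Z_jf_j$, by (2). Thus $f_j=(G_j/m)(u-u_j-Z_jf_j)$, which means

$$mf_j=Y_j(u-u_j),\qquad Y_j=(G_j^{-1}+Z_j/m)^{-1}.$$

Balance at the new root reads $D_0u+\sum_jY_j(u-u_j)=0$. Since $0\prec Y_j\preceq G_j$ and $\|Y_j-G_j\|\le\|G_j\|^2/m$, (10) follows. We call its first term the *ideal response*.

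*Step 2: Raising one coordinate.* Since $\gamma>1$, Lemma 3 applies with $t=1$. Use a join with $s=1$, $G_1=gI$, and $D_0=D^{(c)}(1)=\kappa I-(\kappa-1)w_cw_c^T$. Its ideal response is $M_cu_1$, where

$$M_c=(I+D_0/g)^{-1}=\frac g{g+\kappa}I+\Big(\frac g{g+1}-\frac g{g+\kappa}\Big)w_cw_c^T.$$

All entries of $M_c$ are positive. By (8), its $c$th row has sum $1+k\omega\tau(1)/g+O(g^{-2})$. Fix $g$ so large that this sum equals $1+2\zeta$ with $\zeta>0$. By symmetry, $\zeta$ does not depend on $c$. Let $M$ be the matrix whose $c$th row is the $c$th row of $M_c$.

*Step 3: Collecting the raised coordinates.* The idea is that slightly different product measures become nearly singular over many trials, as in [13]. Put

$$\pi_{cc}=\frac{1+\varepsilon}{d+\varepsilon},\qquad\pi_{cj}=\frac1{d+\varepsilon}\quad(j\ne c).$$

Use a join with $s=d$, $D_0=I$, and $G_j=g'\operatorname{diag}(\pi_{1j},\dots,\pi_{dj})$. Its lines satisfy the mismatch condition. Coordinate $c$ of its ideal response is $\frac{g'}{g'+1}\sum_j\pi_{cj}u_j^c$.

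Start from a tree with response $u$, and compose these joins according to a complete $d$-ary tree of depth $h$. The inputs are indexed by words in $\{1,\dots,d\}^h$. As the input for a word, use the tree produced by Step 2 for its most frequent letter, with ties broken arbitrarily. Call the whole operation a *stage*.

Coordinate $c$ of the ideal response of a stage is

$$\Big(\frac{g'}{g'+1}\Big)^h\,\mathbb E\big[(M_Xu)^c\big],$$

where $X$ is the most frequent of $h$ independent letters with law $(\pi_{cj})_j$. By the law of large numbers, $\Pr(X=c)\to1$ as $h\to\infty$.

Fix $\delta>0$ smaller than $\zeta/d$ and smaller than every entry of $M$. Choose $h$, then $g'$, then $m$ sufficiently large. Applying (10) through the $h+1$ layers of joins shows that the actual response $u'$ satisfies

$$\|u'-Mu\|_\infty\le\delta\|u\|_1$$

for every input tree. If $u$ has positive entries, it follows that

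$$\min_c(u')^c\ge(1+2\zeta-d\delta)\min_cu^c\ge(1+\zeta)\min_cu^c.$$

*Step 4: Iteration.* Begin with one EB having $D_i=I$ and $\beta_i=\mathbf 1$, so that its response is $\mathbf 1$. Each stage increases the number of EBs, by at most a fixed factor $B$. After $J$ stages we have $n\le B^J$, and the price gain is at least

$$(1+\zeta)^J\ge n^\nu,\qquad\nu=\frac{\ln(1+\zeta)}{\ln B}.$$

All degrees are at most $dm+1$, and every stage uses the same matrices and conductances. ∎
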